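# The price of a growing convex set of experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finitely many experts and an exp-concave loss, Mourtada and Maillard showed that late arrivals cost nothing: a learner that knows nothing about future arrivals attains the optimal regret of a fixed set. They proposed extending their work to online convex optimization. We show that in this setting both the growth and the ignorance of future growth have a price, and we determine both prices. The experts form an increasing sequence of convex bodies in $\mathbb R^d$, and the regret to each expert is counted from its entry. For 1-exp-concave losses, the classical rate $\frac d2\log T$ becomes $\frac{d+1}2\log T$ if the sequence is known in advance, and $\frac{d+2}2\log T$ if it is not. More generally, suppose that the learner sees the next $h$ bodies and that the volume grows by a factor of at most $e^\Lambda$. Then the minimax regret is
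$$\frac{d+1}2\log T+\frac12\log\Big(1+\min\Big\{\frac\Lambda h,\frac T{h^2}\Big\}\Big),$$
up to a term of order $\log\log T$ in fixed dimension. We also find the exact leading costs of shifts to fresh, incumbent and previously used experts. The lower bounds use only the binary logarithmic loss. The matching learners use one gradient per step and need no bound on the losses or their gradients.

## 1 Introduction

When experts arrive over time, it is natural to ask for a small regret to each of them from the moment it enters. Mourtada and Maillard (2017) proved that, for an $\eta$-exp-concave loss, exponential weights with an unnormalized prior keep this regret below $\frac1\eta\log M_T$, where $M_T$ is the current number of experts. For the logarithmic loss, this is optimal even if all the experts are present from the start. So growth is free, and knowing the arrivals in advance does not help.

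Their conclusion proposes to study the same questions in online convex optimization. There the experts are the points of a convex set which expands over time, for instance because a constraint is gradually relaxed. The ideal extension of their theorem would replace $\frac1\eta\log M_T$ by the minimax regret of the current set.

We prove that no such extension exists, and we identify the quantity that replaces $M_T$. A step that adds a fraction $v>0$ of the current volume counts as $T^{d/2}\sqrt{v+1/T}$ new experts. Because of the square root, many small enlargements cost more than one large one. Advance notice removes part of this cost, and a notice of about $\sqrt T$ steps is necessary and sufficient to do as well as with full knowledge of the future.

**Related work.** For a fixed set, the benchmark $\frac d2\log T$ is classical in universal coding (Shtarkov, 1987; Rissanen, 1996) and portfolio selection (Ordentlich and Cover, 1998). Our subject is what growth adds to it.

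Under exp-concavity alone, Hazan, Agarwal and Kale (2007) obtain regret $\frac d\eta\log T$ to first order on a fixed set. One can start a copy of their algorithm at every step and aggregate the copies, as in Hazan and Seshadhri (2009) or Mourtada and Maillard (2017). This gives $\frac{d+1}\eta\log T$ for growing sets, the best earlier guarantee we know at this level of generality. We know of no earlier lower bound for growing convex sets beyond the one for a fixed set.

For piecewise stationary sources, Merhav (1993) showed that a parameter costs $\frac12\log T$ and a change point costs $\log T$; see also Shamir and Merhav (1999). Our cost for incumbent shifts agrees with this rule, while fresh shifts can be cheaper. Assos, Brahmbhatt and Hazan (2026) study the sparse sequences of Bousquet and Warmuth (2002) on a fixed convex set, up to logarithmic factors, and prove a conditional hardness result. For finite sets that shrink, Shayestehmanesh, Azami and Mehta (2019) found that knowing the order of departures reduces a different notion of regret.

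Several of our tools are borrowed. Waiting for a step at which the learner neglects a newcomer is close to the lower bound of Adamskiy et al. (2016) for adaptive regret. Our local norms are a regularized infinitesimal form of the metric of Dubiner (1995), which Dai and Prymak (2022) used to construct polynomial meshes. Packing symmetric cells follows the method of Macbeath regions (Bárány and Larman, 1988). Polarity yields a similar square root in the polytope approximation bounds of Arya, da Fonseca and Mount (2012).

**Outline.** Section 2 gives the setting and the results in their simplest form. Section 3 recalls aggregation with an unnormalized prior. Sections 4 and 5 prove the lower and upper bounds; each starts from a generic statement and then applies it to growing sets. Section 6 treats sequences of experts. Three proofs are completed in the appendices.

## 2 Overview of the results

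A *schedule* is a sequence $K_1\subseteq K_2\subseteq\cdots$ of convex bodies in $\mathbb R^d$, that is, compact convex sets with nonempty interior. Their points are the experts, and $\tau(u)=\min\{t:u\in K_t\}$ is the *entry time* of $u$. At step $t$, the learner chooses $x_t\in K_t$, and then the environment reveals a loss $\ell_t:K_t\to\mathbb R\cup\{+\infty\}$.

The learner has *notice* $h\ge1$ if it knows $K_1,\dots,K_{t+h-1}$ when choosing $x_t$. It is *agnostic* if $h=1$. When a horizon $T$ is fixed, we put $K_t=K_T$ for $t>T$.

**Notations.** We write $|K|$ for the volume of $K$, $\mathbb B$ for the Euclidean unit ball, and $\log^+=\max(\log,0)$. Throughout, $T\ge3$ and
$$E=d\log(2d\log T).$$
The symbol $O(\cdot)$ hides only absolute constants, and $X\lesssim Y$ means $X\le e^{O(E)}Y$.

With $K_0=\emptyset$, let $v_t=1-|K_{t-1}|/|K_t|$ be the fraction of the volume that is new at step $t$. Since $v_t\le1$, and $v_t\le\log(|K_t|/|K_{t-1}|)$ for $t\ge2$, we have
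$$\sum_{t=s}^{s'}v_t\le1+\log\frac{|K_{s'}|}{|K_s|}.\tag{1}$$
For $A\ge1$, define
$$m_t(A)=\mathbf 1_{v_t>0}\sqrt{v_t+1/A},\qquad M_t(A)=\sum_{s\le t}m_s(A).$$

**Loss function.** We make one assumption, which concerns only the experts present at each step.

**Assumption 1.** The function $e^{-\eta\ell_t}$ is concave on $K_t$ and is not identically zero.

We rescale the losses so that $\eta=1$. For general $\eta$, all regret bounds are divided by $\eta$.

**Remark 1.** We consider deterministic learners. By convexity, replacing a randomized learner by its mean does not increase its expected loss on a fixed sequence. The lower bounds therefore also hold for the expected regret of randomized learners.

**Constant experts.** The regret to an expert $u\in K_T$ with finite losses is
$$R_T(u)=\sum_{t=\tau(u)}^T\big(\ell_t(x_t)-\ell_t(u)\big).$$
Let $\mathcal R_T(h,\Lambda)$ be the infimum, over learners with notice $h$, of the supremum of $R_T(u)$ over experts, losses, and schedules with $|K_T|\le e^\Lambda|K_1|$.

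**Theorem 1.** *For all $d\ge1$, $T\ge3$, $h\ge1$ and $\Lambda\in(0,\infty]$,*
$$\mathcal R_T(h,\Lambda)=\frac{d+1}2\log T+\frac12\log\Big(1+\min\Big\{\frac\Lambda h,\frac T{h^2}\Big\}\Big)\pm O(E).\tag{2}$$

For fixed $d$ and $T\to\infty$, the comparison with a fixed set is as follows.

| Set of experts | Minimax regret |
|---|---|
| Fixed | $\frac d2\log T$ |
| Growing, with notice $h\ge\sqrt T$ or with bounded $\Lambda$ | $\frac{d+1}2\log T$ |
| Growing without restriction, with notice $h\le\sqrt T$ | $\frac{d+2}2\log T-\log h$ |
| Growing without restriction, agnostic learner | $\frac{d+2}2\log T$ |

For agnostic learners we prove a finer statement. A single anytime learner guarantees, on every schedule,
$$R_T(u)\le\frac d2\log T+\log M_T(T)+O(E).\tag{3}$$
Conversely, take any convex body and any schedule of dilations about one of its boundary points. If the environment is allowed to stop the growth, it can force regret $\frac d2\log T+\log M_{\lfloor T/2\rfloor}(T)-O(E)$. These are Theorems 8 and 4.

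**Sequences of experts.** Consider a sequence $u_1,\dots,u_T$ with $u_t\in K_t$. A shift $u_t\ne u_{t-1}$ is *fresh* if $u_t\notin K_{t-1}$, a *return* if $u_t$ was used earlier, and *incumbent* otherwise. On every bounded, strictly growing schedule, the three kinds of shifts have optimal leading costs
$$\text{fresh: }\tfrac{d+1}2\log T,\qquad\text{incumbent: }\tfrac{d+2}2\log T,\qquad\text{return: }\log T,$$
provided there are $T^{o(1)}$ shifts. This is Theorem 10.

## 3 Preliminary: exponential weights with an unnormalized prior

Our learners run the algorithm GrowingHedge of Mourtada and Maillard (2017) on linearized losses. That algorithm rests on the abstention trick of Chernov and Vovk (2009).

Let $\mathcal A(K)$ be the set of affine functions that are nonnegative on $K$. Note that $\mathcal A(K_t)\subseteq\mathcal A(K_s)$ for $s\le t$. A *strategy entering at time $s$* is a sequence $\xi=(\xi_t)_{t\ge s}$ with $\xi_t\in\operatorname{int}K_t$. Let $\mu_s$ be a finite measure on such strategies, with $\mu_1\neq0$, and let $\Pi_t$ be the total mass of $\mu_1,\dots,\mu_t$. The learner plays
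$$x_t=\frac1{\Pi_t}\sum_{s\le t}\int\xi_t\prod_{r=s}^{t-1}f_r(\xi_r)\,d\mu_s(\xi),\qquad\text{where } f_r(x)=1-\langle g_r,x-x_r\rangle\tag{4}$$
and $g_r$ is a subgradient of $\ell_r$ at $x_r$.

**Proposition 2.** *The learner (4) is well defined, $f_t\in\mathcal A(K_t)$, and $\ell_t(x_t)-\ell_t(u)\le\log f_t(u)$ for all $u\in K_t$. Moreover, for all $s\le T$,*
$$\int\prod_{t=s}^Tf_t(\xi_t)\,d\mu_s(\xi)\le\Pi_T .$$

**Proof.** Assume inductively that the weights in (4) are nonnegative and sum to $\Pi_t$, which holds for $t=1$. Then $x_t$ is an average of interior points of $K_t$, so it is interior. The loss $\ell_t$ is convex and finite on the interior, so $g_t$ exists.

For $u\in K_t$, consider the function
$$\varepsilon\mapsto\exp\big(\ell_t(x_t)-\ell_t(x_t+\varepsilon(u-x_t))\big)$$
on $[0,1]$. It is concave, equals $1$ at $0$, and is at most $\exp(-\varepsilon\langle g_t,u-x_t\rangle)$. Its slope at $0$ is thus at most $-\langle g_t,u-x_t\rangle$, and its value at $1$ is at most $f_t(u)$. This proves both claims about $f_t$.

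Since $f_t$ is affine and $f_t(x_t)=1$, multiplying each weight by $f_t(\xi_t)$ preserves the total weight $\Pi_t$. This completes the induction and gives the last inequality. ∎

## 4 Lower bounds: the "freezing trick"

The environment lets the set grow until the learner gives little weight to the newcomers. It then makes them win one step and stops the growth as soon as it can. The newcomers stay near the boundary, where they are easiest to tell apart, and the learner must pay again to find the best of them.

### 4.1 Estimating one coordinate

A *coin* on $K$ is a nonconstant affine map $\theta:K\to[0,1]$. *Tossing* it with outcome $1$ means playing the loss $-\log\theta$, and with outcome $0$ the loss $-\log(1-\theta)$. This is the binary logarithmic loss, with expert $u$ forecasting $\theta(u)$. The next lemma is the argument of Shtarkov (1987), restricted to an interval.

**Lemma 3.** *Fix a learner, the past and the schedule. Let $\theta$ be a coin on the bodies of the next $n$ steps, and let $I\subseteq[0,1]\cap[0,\beta]$ be an interval of length $\lambda>0$. There are $n$ outcomes and a value $p\in I$ such that, on these tosses, any expert with $\theta(u)=p$ has finite loss and the regret to it is at least*
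$$\frac12\log^+\frac{\lambda^2n}{32\beta}.$$

**Proof.** The learner's forecasts define a probability $q$ on $\{0,1\}^n$. If $P_p$ is the law of $n$ independent Bernoulli$(p)$ variables, the regret on outcomes $y$ is $\log(P_p(y)/q(y))$. For any $p\in I$, some $y$ with $P_p(y)>0$ makes this nonnegative. This settles the case $\lambda n<2$, since $\lambda\le\beta$.

Suppose $\lambda n\ge2$. At least $\lambda n/2$ integers $k$ satisfy $k/n\in I$. For $0<k<n$ we have
$$\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}\ge\sqrt{\frac n{8k(n-k)}}$$
(Cover and Thomas, 2006, Lemma 17.5.1), and the left side equals $1$ for $k\in\{0,n\}$. So it is at least $1/\sqrt{8\beta n}$ whenever $k/n\in I$.

Let $\hat p(y)$ be the frequency of ones in $y$. The sum of $P_{\hat p(y)}(y)$ over the $y$ with $\hat p(y)\in I$ is then at least $\sqrt{\lambda^2n/(32\beta)}$. The sum of $q(y)$ is at most $1$, so one of these $y$ has the required ratio. ∎

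### 4.2 Application to growing sets

**Theorem 4.** *Let $K$ be any convex body with $0\in\partial K$. Consider a planned schedule $K_t=r_tK$, where $0<r_1\le\dots\le r_T$ and $r_{t+h-1}\le3r_t$ for all $t$. For this schedule, put*
$$\bar v_t=1-\frac{|K_{t-1}|}{|K_{t+h-1}|},\qquad\gamma_t=\sqrt{\frac{v_t^2}{\bar v_t}+\frac1T},\qquad G=\sum_{t\le T/2}\gamma_t,$$
*with $\gamma_t=0$ when $v_t=0$. For every learner with notice $h$, there are a schedule that follows the plan up to some step and is constant afterwards, a sequence of losses, and an expert $u$ such that*
$$R_T(u)\ge\frac d2\log T+\log G-O(E).$$

For $h=1$, the condition $r_{t+h-1}\le3r_t$ holds automatically and $G=M_{\lfloor T/2\rfloor}(T)$.

**Proof.** Note that $G\le T$. If $T<2d$, zero losses already give the bound. So assume $T\ge2d$ and let $n=\lfloor T/(2d)\rfloor\ge T/(4d)$. All steps not used below have zero loss.

By John's theorem, after a linear change of coordinates, $c+\mathbb B\subseteq K\subseteq c+d\,\mathbb B$ for some $c\ne0$. Let $a$ be an inner unit normal to $K$ at $0$. Then $\theta_0(x)=\langle a,x\rangle/(2d)$ is a coin on $K$.

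*Waiting.* Put $\varepsilon_t=(d+2)(\log T)\,\gamma_t/G$. At each step $t\le T/2$, toss the coin $x\mapsto\theta_0(x/r_t)$. Choose outcome $0$ as long as the learner's forecast is at least $\varepsilon_t$.

If this lasts for all $t\le T/2$, the expert $0$ has no loss, and
$$R_T(0)\ge\sum_{t\le T/2}\varepsilon_t=(d+2)\log T,$$
which suffices. Otherwise, let $\tau$ be the first step with a forecast below $\varepsilon_\tau$; in particular $v_\tau>0$. Choose outcome $1$ at this step, so that the learner loses more than $\log(1/\varepsilon_\tau)$.

*Freezing.* Keep the schedule constant from step $\tau+h-1$ on. This agrees with everything the learner has been told. Rescale so that $r_\tau=1$. The final body is then $\sigma K$ for some $\sigma\in[1,3]$.

*Tangential coordinates.* Let $e_2,\dots,e_d$ be an orthonormal basis of $c^\perp$. Each $\theta_j(x)=\frac12+\langle e_j,x\rangle/(6d)$ is a coin on $\sigma K$. Apply Lemma 3 to these coins in turn, for $n$ steps each, with the interval corresponding to $|\langle e_j,x\rangle|\le1/(2\sqrt d)$. We obtain $\zeta\in c^\perp$ with $\|\zeta\|_2\le\frac12$ such that the regret on these steps, to every point of $K$ on the line $\zeta+\mathbb Rc$, is at least
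$$\frac{d-1}2\log T-O(E).\tag{5}$$

Put $p=c+\zeta$, so that $p+\frac12\mathbb B\subseteq K$. Let $z$ be the point where the ray from $p$ in direction $c$ leaves $K$. We have $\langle a,p\rangle\ge\frac12$ and $\langle a,c\rangle\ge0$, so $\theta_0\ge1/(4d)$ on the segment $[p,z]$. The regret at step $\tau$ to any point of this segment is therefore at least
$$\log\frac1{4d\,\varepsilon_\tau}=\log\frac G{\gamma_\tau}-O(E).\tag{6}$$

*Normal coordinate.* Let $w$ be an outer unit normal to $K$ at $z$, and let $H=\langle w,z\rangle=\max_K\langle w,\cdot\rangle$. Since $p+\frac12\mathbb B\subseteq K$, we have $\langle w,z-p\rangle\ge\frac12$. Hence $\langle w,c\rangle>0$ and $H\ge\langle w,c\rangle+1\ge1$. Also $H\le2d$, because $0\in K$.

Consider the points $x\in[p,z]$ with $0\le\langle w,z-x\rangle<v_\tau/(2d)$. They all enter at time $\tau$. This is clear if $\tau=1$. If $\tau\ge2$, put $\rho=r_{\tau-1}$. Then $v_\tau=1-\rho^d\le d(1-\rho)$, so
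$$\langle w,x\rangle>H-(1-\rho)\ge\rho H,$$
and $x\notin\rho K$.

The map $\theta_1(x)=(\sigma H-\langle w,x\rangle)/(6d)$ is a coin on $\sigma K$. On the points just described, it ranges over an interval of length $v_\tau/(12d^2)$. The right end of this interval is at most
$$\frac{\sigma-1}3+\frac{v_\tau}{12}\le2\bar v_\tau,$$
since $\bar v_\tau\ge1-1/\sigma\ge(\sigma-1)/3$ and $\bar v_\tau\ge v_\tau$. Apply Lemma 3 for $n$ more steps. It selects one of these points $u$, with a regret on those steps of at least
$$\frac12\log^+\frac{n\,v_\tau^2}{9216\,d^4\,\bar v_\tau}\ge\frac12\log(T\gamma_\tau^2)-O(E).\tag{7}$$

We have used $\tau+dn\le T$ steps. Adding (5), (6) and (7) proves the theorem. ∎

**Proof of the lower bound in Theorem 1.** Let $\lambda=\min(\Lambda/T,1/h)$ and $r_t=e^{\lambda t/d}$ for $t\le T$. This plan satisfies $r_{t+h-1}\le3r_t$ and $|K_T|\le e^\Lambda|K_1|$. We have $v_1=\bar v_1=1$, and for $t\ge2$ we have $v_t\ge\lambda/2$ and $\bar v_t\le h\lambda$. Therefore
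$$G\ge\Big\lfloor\frac T2\Big\rfloor\sqrt{\frac\lambda{4h}+\frac1T}.$$
Since $\lambda T/h=\min(\Lambda/h,T/h^2)$, Theorem 4 gives the claim. ∎

## 5 Upper bounds: the "reflection trick"

We cover each shell $K_t\setminus K_{t-1}$ by centrally symmetric cells, and treat each cell as one new expert. Reflection through the center of a cell is used twice. It cancels the first-order variation of the loss over the cell. It also shows that half of the cell lies outside the convex set $K_{t-1}$, so that cells can be counted using only the new volume.

### 5.1 Covering a shell: generic result

Let $K$ be a convex body with centroid $o$, and let $\delta\in(0,1]$. Write $K^\delta$ for the interior of $o+(1+\delta)(K-o)$. The contraction $\phi(x)=(x+\delta o)/(1+\delta)$ maps $K^\delta$ onto $\operatorname{int}K$.

Every element of $\mathcal A(K)$ is a nonnegative multiple of an element of $\mathcal A_1(K)=\{f\in\mathcal A(K):f(o)=1\}$. Moreover, $K^\delta$ is the set on which $f>-\delta$ for all $f\in\mathcal A_1(K)$. For $x\in K^\delta$, define a norm and its balls by
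$$\|z\|_x^2=\max_{f\in\mathcal A_1(K)}\frac{\langle\nabla f,z\rangle^2}{\delta\,(f(x)+\delta)},\qquad B(x,r)=\{x':\|x'-x\|_x<r\}.$$

**Lemma 5.** *Let $u\in K$, $0<r\le1$ and $x\in B(u,r)$. Then $x\in K^{r\delta}$, and*
$$(1-r)\|\cdot\|_x^2\le\|\cdot\|_u^2\le(1+r)\|\cdot\|_x^2.\tag{8}$$
*In addition, for every $f\in\mathcal A(K)$,*
$$f(\phi(x))\,f(\phi(2u-x))\ge\frac{f(u)^2}{(1+\delta)^2}.\tag{9}$$

**Proof.** Let $f\in\mathcal A_1(K)$ and $\Delta=f(x)-f(u)$. Then
$$|\Delta|<r\sqrt{\delta(f(u)+\delta)}\le r(f(u)+\delta).$$
So $f(x)+\delta$ lies strictly between $(1-r)(f(u)+\delta)$ and $(1+r)(f(u)+\delta)$. This gives $f(x)>-r\delta$ and (8). For (9), we have
$$(1+\delta)^2f(\phi(x))f(\phi(2u-x))=(f(u)+\delta)^2-\Delta^2\ge(f(u)+\delta)f(u)\ge f(u)^2.\qquad∎$$

A learner with notice also knows a larger future body. To use it, fix convex bodies $K\subseteq K^+$ and integers $1\le L\le A$. Apply the construction above to $(K,1/L)$ and to $(K^+,1/A)$, and call the two contractions $\phi$ and $\phi^+$.

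From now on, $\|\cdot\|_x$ is the *maximum* of the two norms, $B(x,r)$ is its ball, and $b(x)=|B(x,1)|$. Inequality (8) passes to this maximum. For $u\in K$, the ball $B(u,\frac14)$ is contained in
$$\Omega=K^{1/(4L)}\cap(K^+)^{1/(4A)}.$$

**Lemma 6.** *With $\Gamma=16d^3\log(eA)$,*
$$\int_\Omega\frac{dx}{b(x)^2}\le\Gamma^d\Big(\frac{LA^{d-1}}{|K|}+\frac{A^d}{|K^+|}\Big).$$

The proof is in Appendix A. The fact that the lemma controls the *square* of the density $1/b$ of cells is what produces the square root in $m_t$.

Let $K^-\subsetneq K$ be convex, possibly empty, and put $v=1-|K^-|/|K|$. A *net* of $K\setminus K^-$ is a maximal family of points $u_1,\dots,u_N$ of this set whose balls $B(u_i,\frac14)$ are disjoint. The *prior* $\pi$ of the net is the sum of the uniform probability measures on the balls $B(u_i,1)$. It has mass $N$.

**Proposition 7.** *A finite net exists. With $U=\bigcup_iB(u_i,\frac14)\setminus K^-$, it satisfies*
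$$N\le2\cdot5^d\int_U\frac{dx}{b(x)}\le2\cdot6^d\,\Gamma^{d/2}\sqrt{\Big(v+\frac1L\Big)\Big(LA^{d-1}+A^d\frac{|K|}{|K^+|}\Big)}.\tag{10}$$
*For every $u\in K\setminus K^-$, any list of at most $L$ functions $f_t\in\mathcal A(K)$, and any list of at most $A$ functions $f_s^+\in\mathcal A(K^+)$,*
$$\prod_tf_t(u)\prod_sf^+_s(u)\le e^2\,6^d\int\prod_tf_t(\phi(x))\prod_sf^+_s(\phi^+(x))\,d\pi(x).\tag{11}$$

**Proof.** Take any finite family in $K\setminus K^-$ with disjoint balls $B_i=B(u_i,\frac14)$. Since $K^-$ is convex and $u_i\notin K^-$, the points $x$ and $2u_i-x$ cannot both belong to $K^-$. Hence
$$|B_i\setminus K^-|\ge\tfrac12|B_i|=\tfrac12\,4^{-d}\,b(u_i).$$
By (8), $b(x)\le(5/4)^{d/2}b(u_i)$ on $B_i$. Each set $B_i\setminus K^-$ thus contributes at least $\frac125^{-d}$ to the integral in (10), which proves the first inequality.

Next, $U\subseteq\Omega\setminus K^-$, so
$$|U|\le|K|\Big(\big(1+\tfrac1{4L}\big)^d-1+v\Big)\le(5/4)^d\,|K|\,\Big(v+\frac1L\Big).$$
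The Cauchy–Schwarz inequality and Lemma 6 give the second inequality in (10). Since the sizes of these families are bounded, a maximal one exists.

Now let $u\in K\setminus K^-$. By maximality, $B(u,\frac14)$ meets some $B_i$. Applying (8) at a common point shows that $\|\cdot\|_u$ and $\|\cdot\|_{u_i}$ are within a factor $\sqrt{5/3}$ of each other. Since $\frac14+\frac12\sqrt{5/3}<1$ and $4\sqrt{5/3}<6$, we get
$$B(u,\tfrac14)\subseteq B(u_i,1),\qquad|B(u,\tfrac14)|\ge6^{-d}\,|B(u_i,1)|.$$

Let $\Phi\ge0$ be the integrand in (11), and let $Q$ be the left side of (11). For $x\in B(u,\frac14)$, inequality (9) gives
$$\frac{\Phi(x)+\Phi(2u-x)}2\ge\sqrt{\Phi(x)\Phi(2u-x)}\ge\Big(1+\frac1L\Big)^{-L}\Big(1+\frac1A\Big)^{-A}Q\ge e^{-2}Q.$$
So the mean of $\Phi$ over $B(u,\frac14)$ is at least $e^{-2}Q$, and (11) follows. ∎

### 5.2 An anytime, agnostic learner: ShellHedge

For each step $t$ with $v_t>0$ and each $j\ge0$, apply Proposition 7 with $K^-=K_{t-1}$, $K=K^+=K_t$ and $L=A=2^j$. Let $\nu_{t,j}$ be the image of $\pi/N$ under $\phi$. This is a probability measure on $\operatorname{int}K_t$.

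If $2^j\le2T$, then (10) and (11) give, for every $u\in K_t\setminus K_{t-1}$ and any list of at most $2^j$ functions in $\mathcal A(K_t)$,
$$\prod_sf_s(u)\lesssim2^{jd/2}\,m_t(2^j)\int\prod_sf_s\,d\nu_{t,j}.\tag{12}$$

We identify points with constant strategies. The learner *ShellHedge* is (4) with
$$\mu_t=\sum_{j\ge0}\frac1{(j+1)(j+2)}\,\frac{m_t(2^j)}{M_t(2^j)}\,\nu_{t,j},$$
and $\mu_t=0$ if $v_t=0$. This measure depends only on $K_1,\dots,K_t$.

**Theorem 8.** *For every schedule, every $T\ge3$ and every $u\in K_T$, with $A=T-\tau(u)+1$, ShellHedge satisfies*
$$R_T(u)\le\frac d2\log A+\log M_{\tau(u)}(A)+O(E).$$

**Proof.** For each $j$ we have $m_t(2^j)\le m_1(2^j)$, and hence
$$\sum_{t\le T}\frac{m_t(2^j)}{M_t(2^j)}\le1+\log\frac{M_T(2^j)}{M_1(2^j)}\le1+\log T.\tag{13}$$
Thus $\Pi_T\le1+\log T$. Write $\tau=\tau(u)$ and choose $j$ with $A\le2^j<2A$. Proposition 2 and (12) give
$$e^{R_T(u)}\le\prod_{t=\tau}^Tf_t(u)\lesssim2^{jd/2}\,(j+1)(j+2)\,M_\tau(2^j)\,\Pi_T\lesssim A^{d/2}M_\tau(A).\qquad∎$$

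The quantity $A^{d/2}M_\tau(A)$ is nondecreasing in $A$ and in $\tau$, so (3) follows. If $|K_T|\le e^\Lambda|K_1|$, then (1) and the Cauchy–Schwarz inequality give
$$M_T(T)\le\sqrt{T\,(2+\min(\Lambda,T))}.\tag{14}$$
ShellHedge therefore attains (2) for $h=1$, without knowing $T$ or $\Lambda$.

### 5.3 Making use of advance notice

**Theorem 9.** *For every $T$ and $h$, there is a learner with notice $h$ such that, on every schedule and for every $u\in K_T$, with $\Lambda=\log(|K_T|/|K_1|)$,*
$$R_T(u)\le\frac{d+1}2\log T+\frac12\log\Big(1+\min\Big\{\frac\Lambda h,\frac T{h^2}\Big\}\Big)+O(E).$$

Notice helps in two ways. If the set is about to become much larger, the current shell needs little resolution in one direction. Otherwise, several consecutive shells can share the same cells.

**Proof.** We may assume $h\le\sqrt T$. Indeed, a larger $h$ can be replaced by $\lfloor\sqrt T\rfloor$, for which $T/h^2\le4$.

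Cut time into blocks of $h$ steps, the last one possibly shorter. At step $\tau$, the learner knows all the bodies of the current block. Let $K^*$ be the last of them. We choose an integer $L_\tau$ and a body $K^+$ as follows.

- The step is *early* if $|K^*|>T|K_\tau|$. Then $L_\tau$ is the least $L$ with $|K_{\tau+L}|>T|K_\tau|$, and $K^+=K_{\tau+L_\tau}$.
- Otherwise the step is *late*. The late steps of a block are divided into *groups* according to the value of $\lfloor\log_2(|K^*|/|K_\tau|)\rfloor$. Then $L_\tau=h$, and $K^+$ is the last body of the group of $\tau$.

In both cases, $K_\tau\subseteq K^+\subseteq K_t$ for all $t\ge\tau+L_\tau$.

If $v_\tau>0$, take a net of $K_\tau\setminus K_{\tau-1}$ for the bodies $(K_\tau,K^+)$, with $L=L_\tau$ and $A=T$. Let $N_\tau$ be its size. To a point $x$, associate the strategy that plays $\phi(x)$ for $L_\tau$ steps and $\phi^+(x)$ afterwards. Let $\mu_\tau$ be the image of the prior $\pi$ under this map. If $v_\tau=0$, put $\mu_\tau=0$ and $N_\tau=0$. By Proposition 2 and (11),
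$$e^{R_T(u)}\lesssim\sum_{\tau\le T}N_\tau.$$

For an early step, (10) gives $N_\tau\lesssim T^{(d-1)/2}\sqrt{v_\tau L_\tau+1}$. By (1),
$$\sum_{\tau\text{ early}}v_\tau L_\tau\le\sum_{t\le T}\ \sum_{\tau\le t:\ |K_t|\le T|K_\tau|}v_\tau\le T(1+\log T).$$
The Cauchy–Schwarz inequality then gives $\sum_{\tau\text{ early}}N_\tau\lesssim T^{(d+1)/2}$.

For a group $g$ of late steps, we prove in Appendix B that
$$\sum_{\tau\in g}N_\tau\lesssim\#g\cdot T^{(d-1)/2}+T^{d/2}\sqrt{w_g},\qquad w_g=\min\Big(1,\sum_{\tau\in g}v_\tau\Big).\tag{15}$$
The number $J$ of groups is at most $\lceil T/h\rceil(1+\log_2T)\lesssim T/h$. By (1), $\sum_gw_g\le\min(J,1+\Lambda)$. Hence
$$\sum_g\sqrt{w_g}\le\sqrt{J\min(J,1+\Lambda)}\lesssim\sqrt T\,\sqrt{1+\min(\Lambda/h,\,T/h^2)}.$$
Adding the early and late contributions proves the theorem, and with it Theorem 1. ∎

## 6 Sequences of experts

Consider a sequence with $k_0$ fresh shifts, $k_1$ incumbent shifts and $k_2$ returns. It has $k=k_0+k_1+k_2$ shifts and uses $n=k_0+k_1+1$ distinct experts. The regret to it is $\sum_{t\le T}(\ell_t(x_t)-\ell_t(u_t))$.

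**Theorem 10.**

*(a) There is an anytime, agnostic learner whose regret to every such sequence, on every schedule, is at most*
$$\Big(\frac{nd}2+k_1+k_2\Big)\log T+k_0\log M_T(T)+k_2\log n+O((k+1)E).$$

*(b) Take any schedule with $\mathbb B\subseteq K_1$, $K_T\subseteq D\,\mathbb B$ and $K_{t-1}\subseteq\operatorname{int}K_t$ for $2\le t\le T$. Let $k_0+k_1\ge1$ and $E'=d\log(2dD(k+1)\log T)$. For every learner, even one that knows the schedule, there are losses with values in $[0,\log4]$ and a sequence with at most $k_0,k_1,k_2$ shifts of the three kinds to which the regret is at least*
$$\Big(\frac{nd}2+\frac{k_0}2+k_1+k_2\Big)\log T-O((k+1)E').$$

On the schedules of (b) we have $\log(|K_T|/|K_1|)\le d\log D$. By (14), the two bounds then agree up to $O((k+1)E')$. Part (b) is proved in Appendix C.

**Proof of (a).** As in the muting trick of Mourtada and Maillard (2017), we put a prior on sequences that never use an expert before its entry. Define $\bar\nu_{t,j}$ like $\nu_{t,j}$, but with $K^-=\emptyset$. It satisfies (12) for all $u\in K_t$, with $m_t(2^j)$ replaced by $1$.

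We use (4) with $\mu_t=0$ for $t\ge2$, and with $\mu_1$ the law of the following random strategy. Draw $j\ge0$ with probability $1/((j+1)(j+2))$, put $\alpha=1/(6(j+1))$, and draw $\xi_1$ from $\bar\nu_{1,j}$. At each step $t\ge2$:

- with probability $\alpha\,m_t(2^j)/M_t(2^j)$, draw $\xi_t$ from $\nu_{t,j}$;
- with probability $\alpha/t$, draw $\xi_t$ from $\bar\nu_{t,j}$;
- with probability $\alpha/t$, move to one of the earlier draws, chosen uniformly;
- otherwise, keep $\xi_t=\xi_{t-1}$.

The law of $(\xi_1,\dots,\xi_t)$ depends only on $K_1,\dots,K_t$, so the learner is agnostic.

Take $j$ with $T\le2^j<2T$. By (13), the probabilities of the first three moves sum to at most $3\alpha\log T\le\frac12$ over the steps $2,\dots,T$. Given $j$, the strategy therefore reproduces the pattern of shifts and returns of $(u_t)$ with probability at least
$$\frac12\,\alpha^k\,T^{-k_1-k_2}\,n^{-k_2}\prod_{t\text{ fresh}}\frac{m_t(2^j)}{M_T(T)}.$$
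Given this pattern, the $n$ draws are independent. Each is used for at most $2^j$ steps, none of which precedes the draw. Apply (12) to each draw, so that the factors $m_t(2^j)$ cancel. Proposition 2 with $\Pi_T=1$ concludes the proof. ∎

**Conclusion.** The guarantee $\log M_T$ for finitely many experts does not extend to convex sets at the rate of a fixed set. Growth costs $\frac12\log T$, and not knowing the future growth can cost another $\frac12\log T$. Theorem 1 gives the whole range between these cases.

Two limitations remain. The error term has order $d\log(2d\log T)$, so the three leading constants are separated only when $T$ is large compared with $d$. Also, our learners mix over a number of cells that is exponential in $d$, and we make no claim of computational efficiency. Whether (2) can be attained in time polynomial in $d$ and $T$ is open.

## Appendix A. Proof of Lemma 6

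Write $C^\circ=\{a:\langle a,x\rangle\le1\text{ for all }x\in C\}$ for the polar of $C$. Put $P=(K-K)^\circ$ and $P^+=(K^+-K^+)^\circ$, so that $P^+\subseteq P$. We use four known facts, of which the first three can be found in Schneider (2014).

1. If $o$ is the centroid of $K$, then $-(K-o)\subseteq d(K-o)$. Consequently $P\subseteq(K-o)^\circ\subseteq(d+1)P$, and every $f\in\mathcal A_1(K)$ is at most $d+1$ on $K$.
2. The Blaschke–Santaló inequality gives $|P|\,|K-K|\le|\mathbb B|^2$, and the Brunn–Minkowski inequality gives $|K-K|\ge2^d|K|$.
3. We have $|LP+AP^+|=\sum_{i=0}^d\binom diL^iA^{d-i}V_i$, where the mixed volumes $V_i$ satisfy $V_0=|P^+|$ and, by monotonicity, $V_i\le|P|$.
4. Every convex body $K$ has a $d$-self-concordant barrier $\Psi$ (Lee and Yue, 2021). This is a $C^3$ function on $\operatorname{int}K$ with positive definite Hessian. For $y\in\operatorname{int}K$, the ellipsoid $\{y+z:z^\top\nabla^2\Psi(y)z<1\}$ lies in $K$, and $\langle\nabla\Psi(y),y'-y\rangle\le d$ for all $y'\in K$ (Nesterov, 2004, Theorems 4.1.5 and 4.2.4).

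We will dominate the local norm by the Jacobian of an injective map whose image is small.

*One body.* Consider the norm of $(K,\delta)$ alone, and translate so that $o=0$. Then $\mathcal A_1(K)$ consists of the functions $1-\langle a,\cdot\rangle$ with $a\in K^\circ$. For $x\in K^\delta$, put $y=x/(1+\delta)$ and
$$F(x)=\frac{2(d+1)}\delta\int_0^1\nabla\Psi(sy)\,ds.$$
The Jacobian
$$F'(x)=\frac{2(d+1)}{\delta(1+\delta)}\int_0^1s\,\nabla^2\Psi(sy)\,ds$$
is symmetric and positive definite.

Let $a\in K^\circ$ and $\theta=\langle a,y\rangle$. By Fact 1, $\theta\in[-d,1)$. The ellipsoid inclusion in Fact 4 gives
$$z^\top\nabla^2\Psi(sy)z\ge\frac{\langle a,z\rangle^2}{(1-s\theta)^2}.$$
Moreover,
$$\int_0^1\frac{s\,ds}{(1-s\theta)^2}\ge\frac1{2(d+1)(1-\theta)}.$$
For $\theta\le0$, this follows from $(1-s\theta)^2\le(d+1)(1-\theta)$. For $\theta\ge0$, both $s$ and $(1-s\theta)^{-2}$ are nondecreasing in $s$. The integral of their product is then at least the product of their integrals, which is $1/(2(1-\theta))$.

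Since $(1+\delta)(1-\theta)=1-\langle a,x\rangle+\delta$, we conclude that $z^\top F'(x)z$ is at least the squared norm of $z$ at $x$.

Now let $x\in K^{\delta/4}$. Then $y\in\rho K$ with $\rho=(1+\delta/4)/(1+\delta)$, and we have $\rho\ge5/8$ and $1-\rho\ge3\delta/8$. Since $sy+(1-s\rho)K\subseteq K$, Fact 4 gives $\nabla\Psi(sy)\in\frac d{1-s\rho}K^\circ$. Also,
$$\int_0^1\frac{ds}{1-s\rho}=\frac1\rho\log\frac1{1-\rho}\le2\log\frac e\delta.$$
Using Fact 1 again,
$$F(x)\in\frac{4d(d+1)^2}\delta\log\frac e\delta\cdot P\subseteq\frac{16d^3}\delta\log\frac e\delta\cdot P.$$

*Two bodies.* Let $F$ and $F^+$ be these maps for $(K,1/L)$ and $(K^+,1/A)$, and let $S=F+F^+$. The Jacobian $S'$ is symmetric and positive definite on the convex open set $\Omega$, so $S$ is injective there. Its image lies in $\Gamma(LP+AP^+)$.

The maximum of the two norms satisfies $\|z\|_x^2\le z^\top S'(x)z$. Hence $b(x)^2\ge|\mathbb B|^2/\det S'(x)$. A change of variables gives
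$$\int_\Omega\frac{dx}{b(x)^2}\le\frac{|S(\Omega)|}{|\mathbb B|^2}\le\frac{\Gamma^d\,|LP+AP^+|}{|\mathbb B|^2}.$$
By Fact 3 and $L\le A$, we have $|LP+AP^+|\le A^d|P^+|+2^dLA^{d-1}|P|$. Fact 2, applied to $K$ and to $K^+$, completes the proof. ∎

## Appendix B. Proof of inequality (15)

Fix a group $g$ with last body $K^+$. Let $\|\cdot\|^+_x$, $B^+$ and $b^+$ refer to the norm of $(K^+,1/T)$ alone. Let $\tau\in g$ with $v_\tau>0$, and write $K=K_\tau$. Then $|K^+|\le2|K|$. We keep the notation $P$, $P^+$ and the facts of Appendix A.

*The norm of $K^+$ dominates.* Fix a direction, and let $s$ be the largest $(d-1)$-dimensional volume of a section of $K$ orthogonal to it. Let $W$ and $W^+$ be the widths of $K$ and $K^+$ in this direction. Then $|K|\le sW$. The body $K^+$ contains two opposite cones over this section whose heights sum to $W^+$, so $|K^+|\ge sW^+/d$. Thus $W^+\le2dW$ in every direction, which means that $P\subseteq2dP^+$.

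Let $x\in\Omega$ and $z\in\mathbb R^d$, and put $Z=\max_{a\in P^+}\langle a,z\rangle$.

- For $f\in\mathcal A_1(K)$, we have $f(x)+1/h\ge3/(4h)$. By Fact 1, the norm of $z$ for $(K,1/h)$ is at most $\frac2{\sqrt3}\,h\,(d+1)\,2d\,Z$.
- For $f\in\mathcal A_1(K^+)$, we have $f(x)+1/T=(1+1/T)f(\phi^+(x))\le2(d+1)$. So $\|z\|_x^+\ge Z\sqrt{T/(2(d+1))}$.

Since $h\le\sqrt T$, it follows that $\|z\|_x\le10d^3\|z\|_x^+$. Hence $1/b\lesssim1/b^+$ on $\Omega$. The first inequality of (10) now gives
$$N_\tau\lesssim\int_{K_\tau\setminus K_{\tau-1}}\frac{dx}{b^+(x)}+\int_{U\setminus K}\frac{dx}{b^+(x)}.\tag{16}$$

*The part outside $K$.* Apply Proposition 7 a second time, to the bodies $(K,K^+)$ with $K^-=\operatorname{int}K$ and $L=A=T$. Here $v=0$, so we obtain a net $y_1,\dots,y_{N'}$ of $\partial K$ with $N'\lesssim T^{(d-1)/2}$.

Let $x\in U\setminus K$. Then $x\in B^+(u,\frac14)$ for some $u\in K$, and the segment $[u,x]$ meets $\partial K$ at a point $y$. By (8),
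$$\|x-y\|^+_y\le\tfrac14\sqrt{4/3}<0.29.$$
The balls that define the second net are contained in the corresponding balls $B^+$. By maximality of that net, $B^+(y,\frac14)$ therefore meets some $B^+(y_i,\frac14)$. As in the proof of Proposition 7,
$$\|x-y_i\|^+_{y_i}\le\tfrac14+\sqrt{5/3}\,\big(0.29+\tfrac14\big)<0.96.$$
So $U\setminus K$ is covered by the balls $B^+(y_i,0.96)$. By (8), $b^+\ge5^{-d}b^+(y_i)$ on the $i$-th of these balls. The second integral in (16) is thus at most $5^dN'\lesssim T^{(d-1)/2}$.

*The shells.* The shells $K_\tau\setminus K_{\tau-1}$, for $\tau\in g$, are disjoint subsets of $K^+$ with total volume at most $w_g|K^+|$. Lemma 6, with both bodies equal to $K^+$ and $L=A=T$, gives
$$\int_{K^+}\frac{dx}{b^+(x)^2}\lesssim\frac{T^d}{|K^+|}.$$
By the Cauchy–Schwarz inequality, the sum over $\tau\in g$ of the first integral in (16) is $\lesssim T^{d/2}\sqrt{w_g}$. This proves (15). ∎

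## Appendix C. Proof of Theorem 10(b) and lower bounds with bounded losses

We use only the coins $\theta_a(x)=\frac12+\langle a,x\rangle/(4D)$, where $a$ is a unit vector. They take values in $[\frac14,\frac34]$. Unused steps have zero loss. Put
$$T_0=\Big\lfloor\frac T{(k+1)(d+1)}\Big\rfloor,\qquad l=\lceil512D^2\log(2T)\rceil.$$
If $T_0<l$, then $d\log T=O(E')$ and the claim is trivial. Otherwise, let $J=\lfloor T_0/l\rfloor$ and $\varepsilon=(k+1)(d+2)(\log T)/J$. Note that $\varepsilon\ge1/T$. The environment uses two kinds of stages, each lasting at most $T_0$ steps.

*Estimation stages.* Apply Lemma 3 to $\theta_a$ for $T_0$ steps, with $\langle a,u\rangle$ ranging over an interval of radius $1/(l\sqrt d)$. This fixes the coordinate $\langle a,u\rangle$ of the comparator. The regret on the stage is at least $\frac12\log T-O(E'/d)$.

*Waiting stages.* Let $w$ be the current comparator. The stage consists of at most $J$ runs of $l$ tosses of a coin $\theta_a$. A run starting at step $t$ has a *target* $z\in K_t$ with $\langle a,z-w\rangle\ge\frac14$.

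Let $q$, $P_z$ and $P_w$ be the laws on $\{0,1\}^l$ given by the learner, by $z$ and by $w$. The forecasts of $z$ and $w$ differ by some $\Delta\ge1/(16D)$. For two Bernoulli laws at distance $\Delta$, the Bhattacharyya coefficient is at most $\sqrt{1-\Delta^2}$. Therefore
$$\sum_y\min(P_z(y),P_w(y))\le\sum_y\sqrt{P_z(y)P_w(y)}\le e^{-l\Delta^2/2}\le\frac\varepsilon2.$$

We claim that some $y$ satisfies $q(y)\le\varepsilon P_z(y)$ or $q(y)\le(1-\varepsilon/2)P_w(y)$. If not, then $\varepsilon<1$ and
$$q>\varepsilon P_z+(1-\varepsilon/2)P_w-\min(P_z,P_w)$$
everywhere. Summing over $y$ gives $1>1$, a contradiction.

If a string of the first type exists, the environment plays it. The stage then *succeeds* and ends, and the comparator shifts at the start $t$ of this run. The regret on the run to $z$ is at least $\log(1/\varepsilon)$. Replacing $z$ by any $u\in K_t$ with $|\langle a,u-z\rangle|\le D/l$ changes it by at most $1$. The regret to such a $u$ is thus at least $\log T-O(E')$.

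Otherwise, the environment plays a string of the second type, and the regret to $w$ grows by at least $\varepsilon/2$. If this happens in all $J$ runs, the stage yields a regret of at least $(k+1)\frac{d+2}2\log T$. This is at least the main term of the theorem, and the environment stops.

*The sequence.* Start with $d$ estimation stages in orthogonal directions, centered at the origin. They select $u_1\in\mathbb B$ and yield $\frac d2\log T-O(E')$. Then perform the fresh shifts, the incumbent shifts and the returns, in this order. For the first two kinds, choose $a$ with $\langle a,w\rangle\le0$.

- **Fresh shift.** For $\zeta\in a^\perp\cap\mathbb B$, let $\psi(\zeta)=\max\{s:\zeta+sa\in K_t\}$, where $t$ is the start of the run. This function is concave and nonnegative, and $1\le\psi(0)\le D$. Hence $|\psi(\zeta)-\psi(0)|\le\psi(0)\|\zeta\|_2$. Wait with target $\psi(0)a$. After success, $d-1$ estimation stages in $a^\perp$ select $\zeta$ with $\|\zeta\|_2\le1/l$. The point $u=\zeta+\psi(\zeta)a$ lies on $\partial K_t$, so it is fresh. The shift yields $\frac{d+1}2\log T-O(E')$.
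- **Incumbent shift.** Wait with target $a/2$. After success, $d$ estimation stages select $u\in\mathbb B$ with $\|u-a/2\|_2\le1/l$. An arbitrarily small perturbation makes $u$ distinct from the earlier comparators. The shift yields $\frac{d+2}2\log T-O(E')$.
- **Return.** After either of the shifts above, the last two comparators are at distance at least $\frac14$. Alternate between them, each time waiting with the other one as target $z$ and with $a=(z-w)/\|z-w\|_2$. Each return yields $\log T-O(E')$.

At most $(k+1)(d+1)T_0\le T$ steps are used. If all waiting stages succeed, the sum of the contributions is the claimed bound. If one fails, it supplies the main term by itself, and each earlier contribution is at least $-O(E')$. ∎

**Remark 2.** The same stages show that the two extreme cases of Theorem 1 do not depend on unbounded losses. Take $k=1$ and start directly from $w=0$, which enters at time $1$.

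First, perform one fresh shift. Whether the waiting stage fails or succeeds, some expert has $R_T(u)\ge\frac{d+1}2\log T-O(E')$. This holds on every schedule of Theorem 10(b), even if the learner knows it.

Second, against an agnostic learner, let $K_t=2^i\,\mathbb B$ during the $i$-th run. Use the coins $\theta_a(x/2^i)$ with $D=1$ and the target $\frac34\,2^ia$. A failed stage gives $R_T(0)\ge(d+2)\log T$. After a success, freeze the schedule and run $d$ estimation stages around the target. The selected point has norm greater than $2^{i-1}$, so it entered at the start of the successful run. It satisfies $R_T(u)\ge\frac{d+2}2\log T-O(E)$.
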